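\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Omh}{\widehat{\Omega}_2}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\Gwall}{\Gamma_{\mathrm{wall}}}
\newcommand{\Gint}{\Gamma_{\mathrm{int}}}
\newcommand{\G}{\mathcal{G}_{3/2}}
\newcommand{\Gc}{\mathcal{G}^{\mathrm{c}}_{3/2}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}

\begin{document}

\title[Differentiability for boundary control of an FSI problem]
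{A short proof of differentiability for small-data boundary control of a
fluid-structure interaction in a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{74F10}
\keywords{Fluid-structure interaction, control-to-state map, inverse function
theorem, do-nothing condition, corner compatibility}

\begin{abstract}
We study steady Navier--Stokes flow around a linearly elastic body in a planar
rectangular channel with a do-nothing outlet. The main theorem of
[\emph{Hinterm\"uller and Kr\"oner, Appl.\ Math.\ Optim., 87, 2023}] asserts
that the strong solution is a continuously differentiable function of a small
$H^{3/2}$ inflow profile. We give a short proof, which yields analyticity, by
one application of the inverse function theorem at the state of rest. No
linearized Navier--Stokes system has to be analyzed. The statement needs one
correction: the velocity is in $H^2$ up to the inlet corners if and only if the
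tangential inflow satisfies a compatibility condition there. For small profiles
without this condition the result holds in a norm weighted at the corners, and
in the original norm after subtraction of the linear Stokes flow.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the fluid-structure interaction (FSI) model of Lasiecka,
Szulc, and \.Zochowski \cite{LSZ}. A linearly elastic body with smooth boundary
lies in a steady Navier--Stokes flow through a planar rectangular channel. The
velocity $g$ at the inlet is the control. It is taken from the space $\G$ of
$H^{3/2}$ profiles vanishing at both end points. The state consists of the
displacement $u$ of the body and of the velocity $w$ and pressure $q$ of the
fluid, pulled back to the undeformed domain. According to Hinterm\"uller and
Kr\"oner \cite[Thm.~5.4]{HK}, the map
\begin{equation}\label{eq:Pi}
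 \Pi\colon B_r(\G)\to X^p,\qquad g\mapsto(u,w,q),
\end{equation}
is continuously differentiable for small $r>0$. Here $2<p<\infty$, and the space
$X^p$, see \eqref{eq:Xp}, requires $u\in W^{2,p}$, $(w,q)\in H^2\times H^1$, and
$(w,q)\in W^{2,p}\times W^{1,p}$ away from the boundary of the channel.

Their proof starts from the existence theorem of \cite{LSZ}. Most of it is a
regularity theory for the Navier--Stokes system linearized at an arbitrary small
state, obtained from commutator estimates and a contraction argument. Two
applications of the implicit function theorem follow, linked by a smallness
estimate for the derivative of the traction.

We need none of these steps. We write the coupled problem as $y-\Psi(y)=Rg$,
where $y=(u,w,q)$ and $Rg$ is the Stokes flow past the undeformed body. At rest
and to first order, the fluid acts on the body but the body does not act on the
fluid. Hence $\Psi'(0)^2=0$, and the inverse function theorem gives existence,
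local uniqueness, and analyticity at once. The regularity results that we quote
concern only the Laplace, elasticity, and constant-coefficient Stokes equations
on fixed domains. Such results are also the starting point of \cite{HK}.

The assertion \eqref{eq:Pi} needs a correction. A velocity in $H^2$ can exist
only if the tangential component of $g$ satisfies the corner condition
\eqref{eq:comp}, and there are arbitrarily small smooth profiles that violate it
(Proposition~\ref{prop:nec}). Theorem~\ref{thm:main} proves the assertion for
all small profiles that satisfy the condition, with the corresponding norm. For
inflow normal to the inlet this changes neither the data nor their norm. The
theorem also covers the whole ball $B_r(\G)$: there $\Pi-R$ is analytic into
$X^p$, and $\Pi$ is analytic into a space weighted at the corners.

\textbf{Related work.} \emph{On steady FSI problems:} Existence for small data
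is obtained by fixed point arguments in Grandmont \cite{Gra} and in \cite{LSZ}.
From these works and \cite{HK} we take the treatment of the transformed equations
as a perturbed Stokes system and the use of a cut-off function to gain
integrability near the body. Wick and Wollner \cite{WW} prove differentiability
for a Stokes fluid in a smooth domain. Closest in method are Miku\v{s} and Muha
\cite{MM}, who prove analytic dependence on the volume force for a fluid coupled
to a beam. They too linearize only at rest, where the system is triangular. This
device is classical in nonlinear elasticity \cite[Ch.~6]{Cia}. Their result
concerns weak solutions with homogeneous Dirichlet conditions and leaves aside
regularity at the corners, so it does not give \eqref{eq:Pi}. What we add is a
choice of spaces in which the device works for strong solutions in the channel.
It rests on the observation that the Jacobian of the flow map is the identity at
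the corners.

\emph{On the Stokes system near corners:} We use the theorems of Kellogg and
Osborn \cite{KO} and of Bene\v{s} and Ku\v{c}era \cite{BK}. Corner weights go
back to Kondrat'ev \cite{Kon}, and conditions of the type \eqref{eq:comp} are
known for the divergence equation on polygons, see Arnold, Scott, and Vogelius
\cite{ASV}.

\textbf{Notation:} We write $H^m=W^{m,2}$ and use the same symbol for spaces of
scalars, vectors, and matrices. If no domain is shown, it is the fluid domain
$\Om_2$. A space defined by several conditions carries the sum of the
corresponding norms, and $B_r(Y)$ is the open ball of radius $r$ about $0$ in
$Y$. We set $(\nabla w)_{ij}=\partial_jw_i$, take the divergence of a matrix by
rows, and denote the Frobenius product by a colon. The outer unit normal of the
fluid domain is $n$. Analytic means real analytic. Numbered references to
\cite{HK} are to the arXiv version of September 2021.

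\smallskip
Structure of the paper: Section~\ref{sec:domain} sets up the model,
Section~\ref{sec:lin} treats the Stokes system, and Section~\ref{sec:diff} proves
the main theorem. Two elementary lemmas on traces are proved in the appendix.

\section{The domain and the coupled system}\label{sec:domain}

The channel is $D=(0,L)\times(0,1)$, with inlet $\Gin=\{0\}\times(0,1)$, outlet
$\Gout=\{L\}\times(0,1)$, and walls $\Gwall=(0,L)\times\{0,1\}$. The interface
$\Gint\subset D$ is a smooth Jordan curve bounding a compact set $O$. The body
occupies the annular region $\Om_1$ between $\Gint$ and a smooth Jordan curve
$\Gamma_1$ in the interior of $O$. The fluid occupies $\Om_2=D\setminus O$. We
fix the viscosity $\nu>0$ and an exponent $2<p<\infty$. Recall that
$H^1\subset L^p$ and that $W^{1,p}\subset L^\infty$ is an algebra.

\subsection{Weights and spaces}
The polynomial
\[
 \rho(x):=x_1(L-x_1)+x_2(1-x_2)
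\]
is comparable on $\overline D$ to the distance from the four corners. We put
$V:=\{a\in H^1: a/\rho\in L^2\}$ and define $V(D)$ in the same way on $D$. Every
$H^1$ function vanishing on $\Gwall$ belongs to $V$, respectively $V(D)$, by
Lemma~\ref{lem:hardy}. The space of controls is
\[
 \G:=\{g=(g_1,g_2)\in H^{3/2}(\Gin): g=0\text{ on }\partial\Gin\}.
\]
The \emph{compatible} controls are those with
\begin{equation}\label{eq:comp}
 \rho^{-1/2}g_2'\in L^2(\Gin).
\end{equation}
They form a Banach space $\Gc$ with norm
$\|g\|_{\G}+\|\rho^{-1/2}g_2'\|_{L^2(\Gin)}$.

Let $U^p:=W^{2,p}(\Om_1)$, and let $\Omh\subset\Om_2$ be an open set at positive
distance from $\partial D$. It may touch $\Gint$. The state space of \cite{HK} is
\begin{equation}\label{eq:Xp}
 X^p:=U^p\times\bigl(H^2\cap W^{2,p}(\Omh)\bigr)
         \times\bigl(H^1\cap W^{1,p}(\Omh)\bigr).
\end{equation}
To treat all $\Omh$ together, fix $\kappa\in C^\infty(\R^2)$ that is positive in
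$D$, zero outside $D$, and equal to $1$ near $O$. We work in the Banach spaces
\begin{align*}
 F&:=\{f\in L^2:\kappa f\in L^p\},\\
 Z&:=\{s\in L^2:\rho s\in H^1,\ \kappa s\in W^{1,p}\},& Z_0&:=Z\cap V,\\
 W&:=\{w\in L^\infty:\nabla w\in Z\}\times Z,& W_*&:=W\cap(H^2\times H^1),\\
 Y&:=U^p\times W,& X&:=U^p\times W_*.
\end{align*}
The space $X$ embeds continuously into $Y$, and into $X^p$ for every $\Omh$.

\subsection{The flow map}
For $u\in U^p$ let $\phi\in H^1$ be the harmonic vector field with $\phi=u$ on
$\Gint$ and $\phi=0$ on $\partial D$. The flow map is $\Phi=\id+\phi$. It enters
the equations through
\[
 K=K[u]:=\cof\nabla\Phi,\qquad J:=\det\nabla\Phi,\qquad
 A=A[u]:=J^{-1}K^\top K .
\]
We measure $K-I$ and $A-I$ in
\[
 \calm:=\{a\in W^{1,p}: a/\rho\in L^\infty,\ (1-\kappa)\nabla a\in L^\infty\}.
\]
By the product rule, $\calm$ is a Banach algebra without unit, up to a constant
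factor in the norm.

\begin{lemma}\label{lem:coef}
(i) Multiplication is bounded from $\calm\times Z$ to $Z_0$.

(ii) The map $u\mapsto K[u]-I$ is bounded and linear from $U^p$ to $\calm$. For
some $r_1>0$ the map $u\mapsto A[u]-I$ is analytic from $B_{r_1}(U^p)$ to
$\calm$, and it vanishes at $u=0$.
\end{lemma}

\begin{proof}
(i) For $a\in\calm$ and $s\in Z$ we have $as/\rho=(a/\rho)s\in L^2$,
$\kappa as=a(\kappa s)\in W^{1,p}$, and
\[
 \nabla(as)=(a/\rho)\,\rho\nabla s+(\kappa s)\nabla a+s\,(1-\kappa)\nabla a\in L^2 .
\]
Each of these norms is at most $c\|a\|_{\calm}\|s\|_Z$.

(ii) Near $\Gint$ we have $\phi\in W^{2,p}$ by the $L^p$ theory of the Dirichlet
problem \cite[Thm.~9.15]{GT}. Odd reflection in the sides of $D$, applied twice
at a corner, extends $\phi$ harmonically across $\partial D$. Hence $\phi$ is
smooth on $\overline D\setminus O$. It vanishes on both sides meeting at a
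corner, so $\nabla\phi=0$ at the corners. Thus $\nabla\phi\in\calm$, and the
linear map $u\mapsto\nabla\phi$ is bounded by the closed graph theorem. In two
dimensions $K-I=\cof\nabla\phi$ is linear in $\nabla\phi$, and
$J-1=\dv\phi+\det\nabla\phi$. For small $u$ the series
$J^{-1}-1=\sum_{j\ge1}(1-J)^j$ converges in $\calm$, which gives the claim for
$A$.
\end{proof}

\subsection{The fluid-structure interaction system}
Let $\sigma[u]=\mathcal A\,\frac12(\nabla u+\nabla u^\top)$ with a smooth,
symmetric, uniformly positive definite elasticity tensor $\mathcal A$. Denote by
$Nt$ the solution $u$ of
\[
 \dv\sigma[u]=0\text{ in }\Om_1,\qquad u=0\text{ on }\Gamma_1,\qquad
 \sigma[u]n_1=t\text{ on }\Gint,
\]
where $n_1=-n$. Since the two curves are disjoint, classical elliptic theory
shows that $N\colon W^{1-1/p,p}(\Gint)\to U^p$ is bounded, see \cite{ADN} and
\cite[Sec.~6.3]{Cia}. We use nothing else about $\mathcal A$, so any tensor with
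this mapping property, on which \cite{HK} relies as well, is allowed.

With $T:=\nu\nabla w\,A[u]-qK[u]$ the FSI system reads
\begin{equation}\label{eq:fsi}
\left\{
\begin{aligned}
 -\dv T+\nabla w\,K[u]^\top w&=0&&\text{in }\Om_2,\\
 K[u]:\nabla w&=0&&\text{in }\Om_2,\\
 w&=g&&\text{on }\Gin,\\
 w&=0&&\text{on }\Gwall\cup\Gint,\\
 Tn&=0&&\text{on }\Gout,\\
 u&=N(qK[u]n)&&\text{in }\Om_1.
\end{aligned}
\right.
\end{equation}
This is \cite[(2.25), (3.14)]{HK}, since $\dv(qK)=K\nabla q$ by Piola's identity.
For $(u,w,q)\in Y$ with $u\in B_{r_1}(U^p)$, the first and fifth equations mean
that
\[
 \int_{\Om_2}T:\nabla\varphi+(\nabla w\,K^\top w)\cdot\varphi\dd x=0
\]
for all $\varphi$ in
$\calh:=\{\varphi\in H^1:\varphi=0\text{ on }\Gin\cup\Gwall\cup\Gint\}$. If
$(w,q)\in H^2\times H^1$, this is equivalent to the strong form.

\section{The linearized equations at rest}\label{sec:lin}

\subsection{Lower regularity}
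Given $f\in L^2$, a scalar $h\in V$, a vector field $k\in V$, and $g\in\G$,
consider the Stokes system
\begin{equation}\label{eq:stokes}
\left\{
\begin{aligned}
 -\nu\Delta w+\nabla q=f,\quad \dv w&=h&&\text{in }\Om_2,\\
 w&=g&&\text{on }\Gin,\\
 w&=0&&\text{on }\Gwall\cup\Gint,\\
 \nu\partial_nw-qn&=k&&\text{on }\Gout,
\end{aligned}
\right.
\end{equation}
again with test functions in $\calh$. The divergence maps $H^1_0$ onto the $L^2$
functions of mean zero \cite[Thm.~III.3.1]{Gal}, and $\calh$ contains a field
with nonzero flux through $\Gout$. So $\dv\colon\calh\to L^2$ is onto. After
subtracting the lifting $Eg$ of Lemma~\ref{lem:lift}(i), the Lax--Milgram and
closed range theorems give a unique weak solution
\[
 (w,q)=:S(f,h,k,g)\in H^1\times L^2,
\]
which depends linearly and continuously on the data. Note that $w\in V$. For
$\chi\in C^\infty(\overline D)$, testing with $\chi\varphi$ shows that
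$(\chi w,\chi q)=S(f_\chi,h_\chi,k_\chi,\chi g)$ with
\begin{equation}\label{eq:loc}
\begin{gathered}
 f_\chi=\chi f-2\nu\nabla w\,\nabla\chi-\nu w\Delta\chi+q\nabla\chi\in L^2,\\
 h_\chi=\chi h+w\cdot\nabla\chi\in V,\qquad
 k_\chi=\chi k+\nu w\,\partial_1\chi\in V.
\end{gathered}
\end{equation}

\subsection{Higher regularity}
We quote three results: (a) is the classical $L^s$ theory
\cite[Sec.~IV.6]{Gal}, (b) is the theorem of \cite{KO} for convex polygons, and
(c) is \cite[Thm.~A.1]{BK}.

\begin{theorem}\label{thm:known}
Let $(w,q)\in H^1(G)\times L^2(G)$ be a weak solution of
$-\nu\Delta w+\nabla q=f$, $\dv w=h$ in a domain $G\subset\R^2$, with
$f\in L^s(G)$. Then $(w,q)\in W^{2,s}(G)\times W^{1,s}(G)$ in each of the
following cases.
\begin{itemize}
\item[(a)] $G$ is bounded and smooth, $2\le s<\infty$, $h\in W^{1,s}(G)$, and
$w=0$ on $\partial G$.
\item[(b)] $G=D$, $s=2$, $h\in V(D)$, and $w=0$ on $\partial D$.
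\item[(c)] $G=D$, $s=2$, $h=0$, $w=0$ on $\Gwall$, and $\nu\partial_nw-qn=0$ on
$\Gin\cup\Gout$.
\end{itemize}
\end{theorem}

We apply (a) in $G_0:=B\setminus O$, where $B$ is an open disc containing
$\overline D$.

\begin{lemma}\label{lem:H2}
If $f\in L^2$, $h,k\in V$, and $g\in\Gc$, then $S(f,h,k,g)\in H^2\times H^1$.
\end{lemma}

\begin{proof}
Since $\dv Eg\in V$ by Lemma~\ref{lem:lift}(i), we may subtract $Eg$ and assume
$g=0$. By \eqref{eq:loc} and a partition of unity, we may also assume that the
solution and the data vanish near one of the closed sets $\partial D$,
$O\cup\overline{\Gout}$, $O\cup\overline{\Gin}$, which have no common point. In
the first case extend by zero to $G_0$ and use (a). In the second case extend by
zero to $D$ and use (b).

In the third case extend by zero to $D$, so that $\nu\partial_nw-qn=k$ holds on
both ends $\Gamma:=\Gin\cup\Gout$. We remove $h$ and $k$. Let
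$b=(\lambda x_1x_2(1-x_2),0)$, with $\lambda\in\R$ chosen so that
$h-\dv b\in V(D)$ has mean zero. By (b), the Dirichlet Stokes problem with this
divergence and zero force has a velocity $v\in H^2(D)\cap H^1_0(D)$. The
derivative $\partial_1v_2$ vanishes on the walls, so it lies in $V(D)$.
Lemma~\ref{lem:lift}(ii), applied at each end, gives a solenoidal $z\in H^2(D)$
with $z=0$ on $\Gwall$ and $\nu\partial_nz_2=k_2-\nu\partial_nv_2$ on $\Gamma$.
Put $\bar w=b+v+z$, and choose $\bar q\in H^1(D)$ with trace
$(\nu\partial_n\bar w-k)\cdot n$ on $\Gamma$. Then
\[
 \dv\bar w=h\text{ in }D,\qquad \bar w=0\text{ on }\Gwall,\qquad
 \nu\partial_n\bar w-\bar qn=k\text{ on }\Gamma,
\]
and (c) applies to $(w-\bar w,q-\bar q)$.
\end{proof}

\begin{proposition}\label{prop:S}
The operator $S$ is bounded from $F\times Z_0\times Z_0\times\G$ to $W$, and from
$F\times Z_0\times Z_0\times\Gc$ to $W_*$.
\end{proposition}

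\begin{proof}
By the closed graph theorem and Lemma~\ref{lem:H2}, it suffices to show that
$(w,q)=S(f,h,k,g)$ lies in $W$ for $g\in\G$. We use \eqref{eq:loc} twice.

First take $\chi=\rho$. Since $|g|^2\le c\rho$ on $\Gin$, we have
$\rho g\in\Gc$. Lemma~\ref{lem:H2} gives $(\rho w,\rho q)\in H^2\times H^1$, so
that
\begin{equation}\label{eq:rho}
 \rho\nabla w,\ \rho q\in H^1\subset L^p .
\end{equation}
The second derivatives of $|w|^2$ are bounded by
$2|\nabla w|^2+2|w/\rho|\,|\rho\nabla^2w|\in L^1$. Hence $w\in L^\infty$, by the
planar Sobolev embedding $W^{2,1}\subset L^\infty$.

Now take $\chi=\kappa$. We have $f_\kappa\in L^p$, by \eqref{eq:rho} and
$|\nabla\kappa|\le c\rho$. For the same reason $w\otimes\nabla\kappa\in W^{1,p}$,
and so $h_\kappa\in W^{1,p}$. As $\kappa$ and $\nabla\kappa$ vanish on
$\partial D$, the zero extension of $h_\kappa$ is in $W^{1,p}(G_0)$, and the zero
extension of $(\kappa w,\kappa q)$ is a weak solution of the Dirichlet problem in
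$G_0$ with data $f_\kappa$, $h_\kappa$. By (a), the functions $\kappa q$ and
$\kappa\nabla w=\nabla(\kappa w)-w\otimes\nabla\kappa$ belong to $W^{1,p}$.
\end{proof}

\section{Differentiability}\label{sec:diff}

Let $Rg:=(0,S(0,0,0,g))$. By Proposition~\ref{prop:S}, the linear operator $R$ is
bounded from $\G$ to $Y$ and from $\Gc$ to $X$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:domain} there are $r,\delta>0$, independent of
$\Omh$, such that for every $g\in B_r(\G)$ the system \eqref{eq:fsi} has exactly
one solution $\Pi(g)$ in $B_\delta(Y)$. The following maps are analytic, and in
particular continuously Fr\'echet differentiable:
\begin{itemize}
\item[(i)] $\Pi\colon B_r(\G)\to Y$ and $\Pi-R\colon B_r(\G)\to X^p$;
\item[(ii)] $\Pi\colon B_r(\G)\cap\Gc\to X^p$, where the domain is regarded as an
open subset of $\Gc$.
\end{itemize}
\end{theorem}

\begin{proof}
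For $y=(u,w,q)\in B_{r_1}(Y)$ write $T=\nu\nabla w-qI+M$, that is,
\[
 M:=\nu\nabla w\,(A-I)-q(K-I).
\]
With $e_1=(1,0)^\top$, the normal on $\Gout$, put
\[
 f:=\dv M-\nabla w\,K^\top w,\qquad h:=(I-K):\nabla w,\qquad k:=-Me_1 .
\]
By Lemma~\ref{lem:coef}, $M$, $h$, and $k$ are analytic functions of $y$ with
values in $Z_0$. The divergence is bounded from $Z_0$ to $F$, because
$\kappa\dv M=\dv(\kappa M)-M\nabla\kappa$. Multiplication is bounded from
$Z\times L^\infty$ to $F$. So $f$ is analytic with values in $F$. On $\Gint$ the
matrix $qK$ is the trace of $(\kappa q)K\in W^{1,p}$, so $qKn$ is analytic with
values in $W^{1-1/p,p}(\Gint)$. By Proposition~\ref{prop:S},
\[
 \Psi(y):=\bigl(N(qKn),\,S(f,h,k,0)\bigr)
\]
defines an analytic map $\Psi\colon B_{r_1}(Y)\to X\subset Y$ with $\Psi(0)=0$.
The first five equations of \eqref{eq:fsi} say exactly that $(w,q)=S(f,h,k,g)$.
Therefore \eqref{eq:fsi} is equivalent to
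\begin{equation}\label{eq:fix}
 y-\Psi(y)=Rg .
\end{equation}

Each of $f$, $h$, $k$, and $q(K-I)n$ is of order $\|y\|_Y^2$ as $y\to0$. Hence
\[
 \Psi'(0)(u,w,q)=(N(qn),0,0).
\]
It follows that $\Psi'(0)^2=0$, so $\id-\Psi'(0)$ has the bounded inverse
$\id+\Psi'(0)$ on $Y$. By the analytic inverse function theorem
\cite[Sec.~4.5]{BT}, $\id-\Psi$ maps some ball $B_\delta(Y)$ bijectively onto an
open neighbourhood of $0$, with analytic inverse. Choose $r$ so that this
neighbourhood contains $R(B_r(\G))$. Then $\Pi=(\id-\Psi)^{-1}\circ R$ gives the
unique solution in $B_\delta(Y)$ and is analytic into $Y$. By \eqref{eq:fix},
$\Pi-R=\Psi\circ\Pi$ is analytic into $X\subset X^p$. This proves (i), and (ii)
follows because $R\colon\Gc\to X$ is bounded.
\end{proof}

The restriction to $\Gc$ and the use of its norm in (ii) are both forced by the
equations.

\begin{proposition}\label{prop:nec}
If $g\in\G$ and $(u,w,q)\in X^p$ solves \eqref{eq:fsi}, then $g\in\Gc$ and
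$\|g\|_{\Gc}\le c(1+\|u\|_{U^p})\|w\|_{H^2}$. In particular, there is no solution
in $X^p$ for $g=(0,\varepsilon x_2(1-x_2))$ with $\varepsilon\ne0$.
\end{proposition}

\begin{proof}
The second equation of \eqref{eq:fsi} gives
$\partial_2w_2=(I-K):\nabla w-\partial_1w_1$. Here $|I-K|\le c\|u\|_{U^p}\rho$ by
Lemma~\ref{lem:coef}, and $\partial_1w_1$ vanishes on the walls. By
Lemma~\ref{lem:hardy} we obtain
$\|\partial_2w_2\|_V\le c(1+\|u\|_{U^p})\|w\|_{H^2}$. The trace of
$\partial_2w_2$ on $\Gin$ is $g_2'$, so the same lemma gives the estimate. In the
example $g_2'(0)\neq0$, and \eqref{eq:comp} fails.
\end{proof}

\begin{remark}
In \cite{HK} the state is selected as the small solution in $X^p$, and the
traction is controlled by letting $\Omh\cup O$ be a neighbourhood of $O$. This
selects the same solution. Indeed, the positivity of $\kappa$ throughout $D$ was
used only for the embedding $X\subset X^p$. If we take $\kappa$ supported in the
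interior of $\Omh\cup O$ instead, then $X^p$ embeds into the resulting space $Y$,
and the proof above gives uniqueness in a small ball of $X^p$. By (ii), this ball
contains $\Pi(g)$ when $g$ is small in $\Gc$.
\end{remark}

\begin{remark}
The solvability of the linearized FSI system at the state $\Pi(g)$ is now a
consequence. The operator $\id-\Psi'(\Pi(g))$ is invertible on $Y$, and
$\Pi'(g)\dot g$ is the unique solution $\dot y$ of
$\dot y-\Psi'(\Pi(g))\dot y=R\dot g$.
\end{remark}

\appendix
\section{Some properties of traces}

The following facts are standard. We include their proofs for completeness.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
Let $Q\subset\Om_2$ be a small quarter disc centred at a corner of $D$, and let
$\Sigma$ be either of its straight sides. For $a\in H^1(Q)$ the quantities
\[
 \|a\|_{H^1(Q)}+\|a/\rho\|_{L^2(Q)}\quad\text{and}\quad
 \|a\|_{H^1(Q)}+\|\rho^{-1/2}a\|_{L^2(\Sigma)},
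\]
finite or not, are bounded by constant multiples of each other.
\end{lemma}

\begin{proof}
Use polar coordinates $(t,\vartheta)$ with $\Sigma=\{\vartheta=0\}$. For almost
every $t$,
\[
 |a(t,\vartheta)-a(t,0)|^2\le\frac\pi2\,t^2\int_0^{\pi/2}|\nabla a(t,\tau)|^2\dd\tau .
\]
Integration against $t^{-1}\dd t\dd\vartheta$ bounds the $L^2(Q)$ norm of
$(a-a(\cdot,0))/t$ by $c\|\nabla a\|_{L^2(Q)}$. Since $\rho$ is comparable to
$t$, the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Liftings]\label{lem:lift}
(i) There is a bounded linear map $E\colon\G\to H^2$ such that $Eg=g$ on $\Gin$,
and $Eg=0$ on $\Gwall$ and near $O\cup\overline{\Gout}$. If $g\in\Gc$, then
$\dv Eg\in V$.

(ii) Let $m\in V(D)$, and let $\Sigma$ be one of the ends $\Gin$, $\Gout$. There
is a solenoidal $z\in H^2(D)$ with $\partial_nz_2=m$ on $\Sigma$ that vanishes on
$\Gwall$ and near the other end.
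\end{lemma}

\begin{proof}
Let $\beta\in C_c^\infty(\R)$ be equal to $1$ near $0$ and have sufficiently
small support.

(i) Expand $g=\sum_{j\ge1}\gamma_j\sin(j\pi x_2)$. The cosine coefficients of
$g'\in H^{1/2}(0,1)$ are $j\pi\gamma_j$, and even reflection preserves $H^{1/2}$.
Hence $\sum j^3|\gamma_j|^2\le c\|g\|_{\G}^2$, and we can take
\[
 Eg:=\beta(x_1)\sum_{j\ge1}\gamma_je^{-jx_1}\sin(j\pi x_2).
\]
The function $\partial_1(Eg)_1$ vanishes on the walls, and $\partial_2(Eg)_2$ has
the trace $g_2'$ on $\Gin$. For $g\in\Gc$ both lie in $V$ by
Lemma~\ref{lem:hardy}.

(ii) By symmetry let $\Sigma=\Gin$. The function $\mu=-m(0,\cdot)\in H^{1/2}(0,1)$
satisfies $\int_{\Gin}\mu^2/\rho<\infty$ by Lemma~\ref{lem:hardy}, so its
extension by zero lies in $H^{1/2}(\R)$. Choose $\theta\in C_c^\infty(0,1)$ with
integral $1$, and define on the strip $(0,L)\times\R$
\[
 \psi_\pm(x):=\frac{x_1^2}{2}\int_0^1\theta(t)\,\mu(x_2\mp tx_1)\dd t .
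\]
The Fourier transform of $\psi_\pm$ in $x_2$ is
$\xi^{-2}\Theta(\pm x_1\xi)\hat\mu(\xi)$, where $\Theta(t)=t^2\hat\theta(t)/2$ is
a Schwartz function with $\Theta(0)=\Theta'(0)=0$ and $\Theta''(0)=1$.
Integrating first in $x_1$, we bound the squared $L^2$ norm of each derivative of
order at most three by $c\int(1+|\xi|)|\hat\mu|^2\dd\xi$. Thus $\psi_\pm\in H^3$
on the strip, and $\partial_1^2\psi_\pm=\mu$ at $x_1=0$. Moreover, $\psi_+=0$ for
$x_2<0$ and $\psi_-=0$ for $x_2>1$. Therefore
\[
 \psi:=\beta(x_1)\bigl(\beta(x_2)\psi_++(1-\beta(x_2))\psi_-\bigr)
\]
has zero gradient on $\Gwall$, and $z=(-\partial_2\psi,\partial_1\psi)$ is the
required field.
\end{proof}

\end{document}
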